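# Instability of Basis Pursuit in Spikes and Sines When the Noise Level Is Underestimated

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the $\ell^1$ norm recovers sparse representations stably in an incoherent dictionary, provided the fitting tolerance $\delta$ is at least the noise level $\epsilon$. Donoho, Elad and Temlyakov remarked that stability persists when the noise is ignored and $\delta=0$. We ask whether this is true in the most familiar incoherent dictionary, the union of spikes and sines of length $n$.

It is not, and we find the exponent of the failure. For every sufficiently sparse signal, the worst-case error of Basis Pursuit is $n^{1/4+o(1)}\epsilon$. The same holds when $\delta$ is any fixed fraction of $\epsilon$ smaller than one. The result covers all large $n$, including primes, and Fourier transforms in any fixed number of variables.

The cause is a unit vector for which every decomposition into spikes and sines with nearly minimal $\ell^1$ norm has $\ell^2$ norm at least $n^{1/4-o(1)}$. We obtain it by folding a high-dimensional Gaussian chirp onto a finite group. For spikes and Walsh functions we prove growth with a smaller exponent.

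**Keywords.** Basis Pursuit, Incoherent Dictionary, Spikes and Sines, Stability, Unknown Noise Level, Quotient Property, Uncertainty Principle.

## 1 Introduction

### 1.1 Spikes and Sines

Let $\mathbf F$ be the unitary discrete Fourier transform of length $n$. The dictionary of *spikes and sines* is $\mathbf\Phi=[\mathbf I,\mathbf F^*]$. Its mutual coherence $M$, the largest absolute inner product of two distinct atoms, equals $n^{-1/2}$. The *real* version has real signals and coefficients, and replaces each conjugate pair of exponentials by a normalized cosine and sine. It has $M\le\sqrt{2/n}$.

Basis Pursuit [4] represents a signal $y$ by coefficients of least $\ell^1$ norm. The optimal value

$$\|y\|_{\mathbf\Phi}=\min\{\|\alpha\|_1:\ \mathbf\Phi\alpha=y\}$$

is a norm on signals. The method recovers every representation with fewer than $(1+1/M)/2$ nonzeros [6, 7].

### 1.2 Underestimated Noise

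Suppose that $y=\mathbf\Phi\alpha_0+z$, where $\alpha_0$ has $N$ nonzeros and $\|z\|_2\le\epsilon$. Let $\hat\alpha$ solve

$$(P_{1,\delta}):\qquad\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\|y-\mathbf\Phi\alpha\|_2\le\delta .$$

For $N<(1+1/M)/4$, Donoho, Elad and Temlyakov [5, Theorem 3.1] give the bound

$$\|\hat\alpha-\alpha_0\|_2^2\le\frac{(\epsilon+\delta)^2}{1-M(4N-1)}.\tag{1.1}$$

Section 3.2 of their preprint singles out the case $\delta=0<\epsilon$, in which Basis Pursuit would be stable without being told of the noise. Their Section 5.1 supports this with experiments in $[\mathbf I,\mathbf H]$, where $\mathbf H$ is the Hadamard basis.

The proof of (1.1) uses the feasibility of $\alpha_0$, so it covers only $\delta\ge\epsilon$. The remark therefore leaves a question, which is nontrivial even for $\alpha_0=0$:

> When Basis Pursuit splits a signal into spikes and sines, can the two parts have much more energy than the signal?

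Large parts would have to cancel almost exactly. The standard example of cancellation, the Dirac comb, is of no direct use. It cancels exactly, so $\ell^1$ minimization removes it.

### 1.3 Instability Properties

Fix $\eta>0$. We prove the following for real or complex spikes and sines of any length $n\ge n_0(\eta)$. For *every* $\alpha_0$ with at most $\sqrt n/12$ nonzeros, and all $0\le\delta<\epsilon$,

$$n^{1/4-\eta}(\epsilon-\delta)\ \le\ \sup_{\|z\|_2\le\epsilon}\|\hat\alpha-\alpha_0\|_2\ \le\ 4(\epsilon+\delta)+4n^{1/4}(\epsilon-\delta).\tag{1.2}$$

Both bounds hold however the minimizer is chosen. The upper bound follows from known arguments, and the lower bound is our main result.

Thus the stability coefficient is bounded at $\delta=\epsilon$, but is $n^{1/4+o(1)}$ at $\delta=0.99\epsilon$. When $\delta=0$, a single noise direction works for all sparse signals and all noise levels. A high signal-to-noise ratio gives no protection.

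For $[\mathbf I,\mathbf H]$ we prove the lower bound with a small positive exponent in place of $1/4-\eta$.

### 1.4 Contents

Section 2 reduces (1.2) to a property of the dictionary. Section 3 establishes that property for the Fourier basis, using a test function constructed in the Appendix. Section 4 treats the Hadamard basis. Section 5 discusses earlier work and the limits of the results.

## 2 Error Bounds Using $(P_{1,\delta})$

For $K\ge1$, define

$$A(\mathbf\Phi,K)=\sup_{\|y\|_2=1}\ \min\{\|\alpha\|_2:\ \mathbf\Phi\alpha=y,\ \|\alpha\|_1\le K\|y\|_{\mathbf\Phi}\}.$$

This measures the energy forced on a representation whose $\ell^1$ norm is within a factor $K$ of the minimum. It is nonincreasing in $K$.

**Theorem 2.1** *Let $\mathbf\Phi$ have unit columns and coherence $M$, and let its first $n$ columns form $\mathbf I$. Suppose $\|\alpha_0\|_0=N<(1+1/M)/4$ and $0\le\delta<\epsilon$.*

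*(a) For all $\|z\|_2\le\epsilon$, every solution of $(P_{1,\delta})$ satisfies*

$$\|\hat\alpha-\alpha_0\|_2\le\frac{\epsilon+\delta+\sqrt{nM}\,(\epsilon-\delta)}{\sqrt{1+M}-2\sqrt{MN}}.$$

*(b) If $A<A(\mathbf\Phi,7)$, there is a $z$ with $\|z\|_2\le\epsilon$ for which every solution satisfies*

$$\|\hat\alpha-\alpha_0\|_2\ge A(\epsilon-\delta).$$

*For $\delta=0$ one can take $z=\epsilon z_0$, with $z_0$ independent of $\alpha_0$ and $\epsilon$.*

**Proof.** Put $h=\hat\alpha-\alpha_0$ and $\Omega=\operatorname{supp}\alpha_0$. The triangle inequality gives

$$\|h\|_1\le2\|h_\Omega\|_1+\|\hat\alpha\|_1-\|\alpha_0\|_1.\tag{2.1}$$

(a) Adding $(1-\delta/\epsilon)z$ to the spike coefficients of $\alpha_0$ produces a feasible point. Hence

$$\|h\|_1\le2\sqrt N\|h\|_2+\sqrt n(\epsilon-\delta).$$

As in [5], coherence gives $\|\mathbf\Phi h\|_2^2\ge(1+M)\|h\|_2^2-M\|h\|_1^2$. Therefore

$$\sqrt{1+M}\,\|h\|_2\le\epsilon+\delta+\sqrt M\|h\|_1.$$

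Combining the two displays proves (a).

(b) Choose a unit vector $z_0$ such that every representation of $z_0$ with $\ell^1$ norm at most $7\|z_0\|_{\mathbf\Phi}$ has $\ell^2$ norm greater than $A$.

First let $\delta=0$ and $z=\epsilon z_0$. Let $g$ be a representation of $z$ with least $\ell^1$ norm. Then $v=h-g$ satisfies $\mathbf\Phi v=0$. Pairing this equation with the $i$-th atom gives $(1+M)|v_i|\le M\|v\|_1$, so $\|v_\Omega\|_1\le\|v\|_1/4$. Since $\alpha_0+g$ is feasible, (2.1) yields

$$\|h\|_1\le\tfrac12(\|h\|_1+\|g\|_1)+3\|g\|_1.$$

So $h$ represents $z$ and $\|h\|_1\le7\|z\|_{\mathbf\Phi}$. It follows that $\|h\|_2>A\epsilon$.

For $\delta>0$, put $y_0=\mathbf\Phi\alpha_0\pm(\epsilon-\delta)z_0$, with a sign that makes $y_0\ne0$. By duality there is a $w\neq0$ with $\|\mathbf\Phi^*w\|_\infty\le1$ and $\operatorname{Re}\langle w,y_0\rangle=\|y_0\|_{\mathbf\Phi}$. Take

$$y=y_0+\delta w/\|w\|_2,$$

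which is within $\epsilon$ of $\mathbf\Phi\alpha_0$. A feasible $\alpha$ with residual $r=y-\mathbf\Phi\alpha$ satisfies

$$\|\alpha\|_1\ge\operatorname{Re}\langle w,y-r\rangle=\|y_0\|_{\mathbf\Phi}+\delta\|w\|_2-\operatorname{Re}\langle w,r\rangle\ge\|y_0\|_{\mathbf\Phi}.$$

Equality forces $r=\delta w/\|w\|_2$. Thus the solutions of $(P_{1,\delta})$ for $y$ are exactly those of $(P_{1,0})$ for $y_0$, and the first case applies. □

## 3 Instability in the Fourier Dictionary

We allow $\mathbf F$ to be the unitary Fourier transform of a finite abelian group $\mathcal G$ of order $n$.

**Theorem 3.1** *For every $\eta>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\mathcal G$ is generated by at most $c\log n$ elements, then*

$$A(\mathbf\Phi,n^c)>n^{1/4-\eta}$$

*for both the complex and the real dictionary of spikes and sines on $\mathcal G$.*

Together with Theorem 2.1, this proves (1.2). The proof has four stages. We introduce a Gaussian and a test function on $\mathbb R^d$, with $d$ proportional to $\log n$. We fold both onto $\mathcal G$. We show that the folded Gaussian has a cheap $\ell^1$ representation. Finally, the test function shows that cheap representations need large energy.

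### 3.1 Gaussians and a Test Function

On $\mathbb R^d$ we use $\hat h(\xi)=\int h(x)e^{-2\pi ix\cdot\xi}dx$. For $\operatorname{Re}\zeta>0$, let

$$\gamma_\zeta(x)=\zeta^{-d/2}e^{-\pi|x|^2/\zeta}.$$

Then $\hat\gamma_\zeta(\xi)=e^{-\pi\zeta|\xi|^2}$, and

$$\|\gamma_\zeta\|_1=\Big(\frac{|\zeta|}{\operatorname{Re}\zeta}\Big)^{d/2},\qquad\|\gamma_m\|_2=(2m)^{-d/4}\quad(m>0).\tag{3.1}$$

We measure distance from the origin by

$$U(x)=2\pi|x|^2/d.$$

The probability density $\gamma_m$ concentrates near $U=m$. Since $\gamma_R\ge(eR)^{-d/2}$ on $\{U\le R\}$,

$$\operatorname{vol}\{U\le R\}\le(eR)^{d/2}.\tag{3.2}$$

Let $T_t$ be the Fourier multiplier $e^{-\pi it|\xi|^2}$, so that $T_t\gamma_\zeta=\gamma_{\zeta+it}$. Define the unitary operator

$$Wh=e^{\pi i|x|^2}\,T_{-1/2}h.$$

The operator $T_1$ is convolution with $i^{-d/2}e^{\pi i|x|^2}$. Expanding the square in this convolution gives, for Schwartz functions $h$,

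$$|Wh|=|T_{-1/2}h|,\qquad|\widehat{Wh}|=|T_{1/2}h|.\tag{3.3}$$

The times $-1/2$ and $1/2$ will thus correspond to spikes and to sines.

Fix an integer $m\ge13$, and put

$$L=160m,\qquad\omega=e^{-\pi m}.$$

**Lemma 3.2** *There is an absolute constant $C_0$ such that, for each $m$ and all sufficiently large multiples $d$ of $1024$, some Schwartz function $f\ge0$ on $\mathbb R^d$ satisfies:*

*(a) $\langle f,\gamma_m\rangle\ge\frac12e^{6d\omega}$;*

*(b) $|T_{\pm1/2}f|\le3e^{d\omega}$ where $U\ge16$, and $|T_{\pm1/2}f|\le3e^{-dU/8192}$ where $U\ge8L$;*

*(c) $\|T_{\pm1/2}f\|_{L^2(\{U<16\})}\le C_0^{\,d}$.*

The proof is in the Appendix. What matters is that neither the exceptional ball $\{U<16\}$ nor $C_0$ depends on $m$.

### 3.2 Folding onto the Group

Let $B=100L$, and let $d$ be the largest multiple of $1024$ with $B^d\le n$. Assume that $n$ is large and that $\mathcal G$ has at most $d$ generators. Let $\rho$ be the radius of the ball $\{U\le8L\}$. A star on a lattice denotes its dual.

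**Lemma 3.3** *There are lattices $\Lambda\subset\Gamma\subset\mathbb R^d$, of covolumes $n^{1/2}$ and $n^{-1/2}$, such that $\Gamma/\Lambda\cong\mathcal G$ and all nonzero vectors of $\Lambda$ and of $\Gamma^*$ have length greater than $2\rho$.*

**Proof.** We use Siegel's mean value theorem [13]. It states that a random lattice of covolume $V$ in $\mathbb R^d$, $d\ge2$, with $SL_d(\mathbb R)$-invariant law has on average $\operatorname{vol}(E)/V$ nonzero points in a measurable set $E$.

Write $\mathcal G\cong\mathbb Z^d/\Lambda_0$. The stabilizer $\Sigma$ of $\Lambda_0$ in $SL_d(\mathbb Z)$ has finite index, so $SL_d(\mathbb R)/\Sigma$ carries an invariant probability measure. Draw $g$ from it and set

$$\Gamma=n^{-1/(2d)}g\mathbb Z^d,\qquad\Lambda=n^{-1/(2d)}g\Lambda_0.$$

Both $\Lambda$ and $\Gamma^*$ have invariant laws and covolume $\sqrt n$. By (3.2), the expected total number of their nonzero points of length at most $2\rho$ is at most

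$$2(32eL)^{d/2}/\sqrt n\le2(0.87)^{d/2}<1.\qquad\square$$

Identify $\mathcal G$ with $\Gamma/\Lambda$ and its character group with $\Lambda^*/\Gamma^*$. Let $s$ and $t$ be independent and uniform on fundamental parallelepipeds of $\Gamma$ and $\Lambda^*$, respectively. For bounded, rapidly decreasing $h$, define the random vectors

$$(Sh)(x)=\sum_{\lambda\in\Lambda}h(x+\lambda+s)\,e^{-2\pi it\cdot(x+\lambda+s)},\qquad x\in\Gamma/\Lambda,$$

$$(S'h)(\xi)=\sum_{\mu\in\Gamma^*}h(\xi+\mu+t)\,e^{2\pi is\cdot(\xi+\mu)},\qquad\xi\in\Lambda^*/\Gamma^*.$$

**Lemma 3.4** *For Schwartz $h$ we have $\mathbf FSh=S'\hat h$. For bounded, rapidly decreasing $h$ and $h'$,*

$$\mathbb E\|Sh\|_1\le\sqrt n\,\|h\|_1,\qquad\mathbb E\langle Sh,Sh'\rangle=\sqrt n\,\langle h,h'\rangle,$$

*and the same holds for $S'$.*

**Proof.** The first identity is Poisson summation over $\Gamma$. The reciprocal covolume $\sqrt n$ cancels the normalization of $\mathbf F$.

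Averaging a sum over $\Gamma+s$ with respect to $s$ gives $\sqrt n$ times the integral. With the triangle inequality, this proves the $\ell^1$ bound. In the inner product, averaging over $t$ removes the terms with $\lambda\ne\lambda'$, and we then average over $s$. For $S'$, exchange the roles of $s$ and $t$. □

### 3.3 A Cheap Representation

Our signal is $y=SW\gamma_m$. Estimating its cost with spikes alone gives $\sqrt n\,(1+1/(4m^2))^{d/4}$. Using both bases gives a better bound.

**Lemma 3.5** *In the complex dictionary, $\mathbb E\|y\|_{\mathbf\Phi}\le\sqrt n\,e^{2d\omega}$.*

**Proof.** Consider $Y(\zeta)=n^{-1/2}SW\gamma_\zeta$ as an element of the Banach space of random vectors with norm $|||Y|||=\mathbb E\|Y\|_{\mathbf\Phi}$. Its defining series converges locally uniformly in $\operatorname{Re}\zeta>0$, uniformly in $s$ and $t$. Hence $Y$ is holomorphic.

We work on the half-strip $\zeta=u+iv$, $u\ge1$, $|v|\le1/2$. Every vector $x$ satisfies $\|x\|_{\mathbf\Phi}\le\min(\|x\|_1,\|\mathbf Fx\|_1)$. So Lemma 3.4, (3.3) and (3.1) give

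$$|||Y(\zeta)|||\le\min_\pm\|\gamma_{\zeta\pm i/2}\|_1=\Big(1+\frac{(1/2-|v|)^2}{u^2}\Big)^{d/4}.$$

The right side is bounded, and equals $1$ on the horizontal edges. On the edge $u=1$ its logarithm is at most

$$\frac d4\Big(\frac12-|v|\Big)^2\le\frac d{16}\cos\pi v.$$

The bounded holomorphic function

$$Y(\zeta)\exp\Big(-\frac d{16}e^{-\pi(\zeta-1)}\Big)$$

therefore has norm at most $1$ on the whole boundary. By the Phragmén–Lindelöf principle, the same holds at $\zeta=m$. Since $e^\pi/16<2$, the lemma follows. □

### 3.4 Proof of Theorem 3.1

Put $w=SWf$, so that $\mathbf Fw=S'\widehat{Wf}$. Split each of $Wf$ and $\widehat{Wf}$ into its restrictions to $\{U\ge16\}$ and $\{U<16\}$. This gives a decomposition

$$\mathbf\Phi^*w=(w,\mathbf Fw)=p_{\rm out}+p_{\rm in}.$$

By Lemma 3.3, a translate of $\Lambda$ or $\Gamma^*$ has at most one point within distance $\rho$ of the origin. Comparing volumes, it has at most $(j+2)^d$ points within distance $(j+1)\rho$. At distance at least $j\rho$, $j\ge1$, the second bound in Lemma 3.2(b) is at most $3e^{-2dj^2}$, because $L\ge2048$. Using (3.3), we get for all $s$ and $t$

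$$\|p_{\rm out}\|_\infty\le3e^{d\omega}+3\sum_{j\ge1}(j+2)^de^{-2dj^2}\le6e^{d\omega}.\tag{3.4}$$

Lemma 3.4, Lemma 3.2(c) and (3.1) give

$$\mathbb E\|p_{\rm in}\|_2^2\le2\sqrt n\,C_0^{2d},\qquad\mathbb E\|y\|_2^2=\sqrt n\,(2m)^{-d/2}.\tag{3.5}$$

Let $K=e^{2d\omega}$ and $A=A(\mathbf\Phi,K)$, for the complex dictionary. For each $s$ and $t$, the vector $y$ has a representation $\alpha$ with $\|\alpha\|_1\le K\|y\|_{\mathbf\Phi}$ and $\|\alpha\|_2\le A\|y\|_2$. Consequently

$$|\langle w,y\rangle|=|\langle\mathbf\Phi^*w,\alpha\rangle|\le6e^{d\omega}K\|y\|_{\mathbf\Phi}+A\|p_{\rm in}\|_2\|y\|_2.$$

On the other hand, $\mathbb E\langle w,y\rangle=\sqrt n\langle f,\gamma_m\rangle$. Take expectations and apply Lemma 3.2(a), Lemma 3.5, (3.5) and the Cauchy–Schwarz inequality. After division by $\sqrt n$,

$$\tfrac12e^{6d\omega}\le6e^{5d\omega}+\sqrt2\,A\,C_0^{\,d}(2m)^{-d/4}.$$

Once $e^{d\omega}\ge24$, this implies

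$$A(\mathbf\Phi,e^{2d\omega})\ge(2m)^{d/4}C_0^{-d}.\tag{3.6}$$

For fixed $m$ we have $d=\log n/\log(16000m)+O(1)$. Choose $m$ so large that

$$\frac{\frac14\log(2m)-\log C_0}{\log(16000m)}>\frac14-\eta,$$

and set $c=\omega/\log B$. For large $n$ we then have $c\log n\le d$ and $e^{2d\omega}\ge3n^c$. So (3.6) gives

$$A(\mathbf\Phi,3n^c)>n^{1/4-\eta},\tag{3.7}$$

which proves the complex case.

Let $\mathbf\Phi_{\mathbb R}$ be the real dictionary. Its coefficients are related to the complex ones by a unitary matrix with blocks of size at most two. This changes $\ell^1$ norms by a factor at most $\sqrt2$. Taking real and imaginary parts of an optimal representation of $y=y_1+iy_2$ gives

$$\|y_1\|_{\mathbf\Phi_{\mathbb R}}+\|y_2\|_{\mathbf\Phi_{\mathbb R}}\le2\|y\|_{\mathbf\Phi}.$$

Represent $y_1$ and $y_2$ as in the definition of $A(\mathbf\Phi_{\mathbb R},K)$, for any $K\geq1$, and recombine. The result has $\ell^1$ norm at most $2\sqrt2K\|y\|_{\mathbf\Phi}$ and $\ell^2$ norm at most $A(\mathbf\Phi_{\mathbb R},K)\|y\|_2$. Hence $A(\mathbf\Phi_{\mathbb R},K)\ge A(\mathbf\Phi,3K)$, and (3.7) proves the real case. □

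## 4 Instability in the Hadamard Dictionary

The orthogonal Walsh–Hadamard matrix $\mathbf H_n$, $n=2^r$, is the Fourier transform of $\mathbb Z_2^r$. This group has too many generators for Theorem 3.1.

### 4.1 Polynomial Growth

**Theorem 4.1** *For all sufficiently large $n=2^r$, the real dictionary $\mathbf\Phi=[\mathbf I,\mathbf H_n]$ satisfies*

$$A(\mathbf\Phi,n^{1/1000})>n^{1/10000}.$$

**Proof.** In $\mathbb R^{64}$, let $e$ be the first spike and let $u$ have all entries $1/8$. The matrix $\mathbf H_{64}$ exchanges them. The unit vector $v=(e-u)/\sqrt{7/4}$ therefore satisfies $\mathbf H_{64}v=-v$. One of its squared entries is $7/16$, and the other 63 are $1/112$.

Write $r=6d+r'$ with $0\le r'\le5$. Let $y=v^{\otimes d}\otimes e'$, where $e'$ is a spike in $\mathbb R^{2^{r'}}$.

Expanding $(e-u)^{\otimes d}\otimes e'$ gives $2^d$ terms. A term with $j$ factors $u$ has $\ell^1$ norm $8^j$ in the spikes and $8^{d-j}2^{r'/2}$ in the Hadamard basis. The smaller of the two is at most $3\cdot8^{d/2}$. Thus

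$$\|y\|_{\mathbf\Phi}\le3D^d,\qquad D=\sqrt{128/7}.$$

With $\sigma=1/16$, direct evaluation gives

$$D^\sigma\sum_i|v_i|^{2+\sigma}=8^{\sigma/2}\,\frac{7+9\cdot7^{-\sigma}}{16}<0.9985.$$

Put $\lambda=(6KD^d)^{-1}$. Let $p$ retain the entries of $\mathbf\Phi^Ty$ that exceed $\lambda$ in modulus. Then

$$\|p\|_2^2\le\lambda^{-\sigma}\sum_i|(\mathbf\Phi^Ty)_i|^{2+\sigma}\le2(6K)^\sigma(0.9985)^d.$$

If $\mathbf\Phi\alpha=y$ and $\|\alpha\|_1\le K\|y\|_{\mathbf\Phi}$, then

$$1=\langle\mathbf\Phi^Ty,\alpha\rangle\le\tfrac12+\|p\|_2\|\alpha\|_2.$$

So $\|\alpha\|_2$ is at least an absolute constant times $K^{-1/32}n^{0.00018}$. Take $K=n^{1/1000}$. □

### 4.2 A Nearby Basis

A small perturbation of $\mathbf H_n$ attains the order $n^{1/4}$ with an explicit constant.

**Proposition 4.2** *Let $n=4^j$, $j\ge1$. There are an orthogonal matrix $\tilde{\mathbf H}$, entrywise within $8/n$ of $\mathbf H_n$, and a vector $y\ne0$ such that every Basis Pursuit solution for $y$ in $[\mathbf I,\tilde{\mathbf H}]$ has $\ell^2$ norm at least $\frac13n^{1/4}\|y\|_2$.*

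**Proof.** Put $q=\sqrt n$, and index coordinates by $(x,x')\in\mathbb Z_2^j\times\mathbb Z_2^j$. After reordering columns, $\mathbf H_n$ has entries $q^{-1}(-1)^{x\cdot\xi'+x'\cdot\xi}$. It fixes the indicator $a$ of $V=\{x'=0\}$. It also fixes $b=(-1)^{x\cdot x'}-a$, which vanishes on $V$.

Let $\mathbf R$ be the rotation of $\operatorname{span}(a,b)$ taking $-a+b/2$ to $w=a+b/2$, extended by the identity. Its angle is $2\varphi$, where $\sin\varphi=2/\sqrt{q+3}$. Set

$$\tilde{\mathbf H}=\mathbf H_n\mathbf R=\mathbf H_n+(\mathbf R-\mathbf I).$$

The entries of $\mathbf R-\mathbf I$ have moduli

$$\frac{8}{q(q+3)},\qquad\frac4{q(q+3)},\qquad\frac8{(q+3)(n-q)},$$

all at most $8/n$.

Take $y=a-\tilde{\mathbf H}a$, so that $\|y\|_2=2\sqrt q\sin\varphi\le4$. We have $\tilde{\mathbf H}^Tw=-a+b/2$. Pairing with $w$ shows that every representation of $y$ has $\ell^1$ norm at least $2q$, with equality only if it is supported on the two copies of $V$. The representation $(a,-a)$ attains equality. Every minimizer therefore has $\ell^2$ norm at least $\sqrt{2q}$, and $\sqrt{2q}/4\ge n^{1/4}/3$. □

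## 5 Comparison to Other Work

### 5.1 Stability Without a Noise Estimate

For $\delta\ge\epsilon$, Cai, Wang and Xu [2] extended stability to all $N<(1+1/M)/2$.

For $\delta=0$, Wojtaszczyk [17] proved stability for Gaussian matrices by means of the quotient property, a bound on $\|z\|_{\mathbf\Phi}/\|z\|_2$. Foucart [9] treated Weibull matrices. The closest work is that of Brugiapaglia and Adcock [1], who bound the extra error from underestimating the noise by a quotient constant times $\epsilon-\delta$. Theorem 2.1(a) combines this idea with the coherence estimate of [5].

These are upper bounds. A large quotient constant does not itself prove instability. A unit vector that is flat in both bases has the largest possible $\ell^1$ cost, $\sqrt n$, yet its expansion in spikes is optimal and has unit energy. We know of no earlier lower bound growing with $n$ for either the Fourier or the Hadamard dictionary.

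Spikes and sines behave much better than coherence predicts when supports are random [3, 15]. For prime $n$, any $n$ complex spikes and sines are linearly independent [14]. Neither fact helps here, since (1.2) holds for every sufficiently small support and every large $n$.

### 5.2 Sources of the Method

The Phragmén–Lindelöf principle is the classical tool for Hardy's uncertainty principle [11]. The formulation of that principle through two times of a Schrödinger evolution is developed in [8]. Superpositions of Gaussians with complex parameters are also central to Fourier interpolation [12]. The map $S$ is a form of the Zak transform [10], and Theorem 4.1 uses the tensor power trick.

### 5.3 Limits of the Results

Theorems 3.1 and 4.1 concern adversarial noise, and their proofs need extremely large $n$. They do not conflict with the experiments in [5], which use Gaussian noise and $n=128$.

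We have not decided whether the loss $n^{-\eta}$ in (1.2) can be removed. For the unperturbed Hadamard basis, we know only that the exponent lies between $10^{-4}$ and $1/4$.

## Appendix: Proof of Lemma 3.2

Put $k=d/1024$ and $\theta=e^{-L/40}=e^{-4m}\le\omega$. Define

$$\psi_1(\zeta)=1+X^2+X^3,\quad X=e^{-\pi(\zeta-4)/2},\qquad\psi_2(\zeta)=e^{-\zeta}\sum_{j=0}^L\frac{\zeta^j}{j!},$$

and let

$$\psi=\psi_1\psi_2,\qquad f(x)=\psi(U(x))^k.$$

The function $f$ is positive and is a finite sum of polynomials times Gaussians.

In high dimension, $T_{\pm1/2}$ roughly replaces $U$ by $U\pm i/2$. The factor $\psi_1$ exceeds $1$ on the real axis, but has modulus below $1$ on these two lines when $U\ge16$. The factor $\psi_2$ cuts off large $U$ at almost no cost. We now make this precise.

### The Cutoff

**Lemma A.1** *If $\operatorname{Re}\zeta\ge0$ and $|\operatorname{Im}\zeta|\le1$, then $|\psi_2(\zeta)|\le1+\theta$. For real $0\le u\le3L/4$, we have $\psi_2(u)\ge1-\theta$. For all $\zeta$,*

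$$|\psi_2(\zeta)|\le\min\big\{e^{|\zeta|-\operatorname{Re}\zeta},\ 2^Le^{|\zeta|/2-\operatorname{Re}\zeta}\big\}.\tag{A-1}$$

**Proof.** The bounds (A-1) follow term by term. Let $\zeta=u+iv$ with $|v|\le1$. If $0\le u\le3L/4$, then

$$|1-\psi_2(\zeta)|\le e^{-u}\sum_{j>L}\frac{|\zeta|^j}{j!}\le(3/4)^Le^{4|\zeta|/3-u}\le(3/4)^Le^{L/4+4/3}\le\theta.$$

Now let $u\ge3L/4$, and write $p_j(\zeta)=e^{-\zeta}\zeta^j/j!$. We have $\psi_2'=-p_L$. On the segment from $u$ to $\zeta$,

$$|p_L|\le e^{L/(2u^2)}p_L(u)\le1.1\,p_L(u).$$

Also,

$$1-\psi_2(u)\ge p_{L+1}(u)+p_{L+2}(u)\ge(0.7+0.49)\,p_L(u).$$

Hence $|\psi_2(\zeta)|\le\psi_2(u)+1.1\,p_L(u)\le1$. □

### A Pointwise Estimate

**Lemma A.2** *Let $U\ge0$ and $\Delta\in\mathbb C$, and put*

$$\zeta=U\pm\frac i2+\Delta,\qquad Q=\frac{|\Delta|^2}{U+1+|\Delta|}.$$

*Then*

$$\log|\psi(\zeta)|\le32Q+\begin{cases}\min(\theta,\ L-U/4),&U\ge16,\\ 258,&U<16.\end{cases}$$

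**Proof.** Suppose first that $U<16$. The definition of $\psi_1$ and (A-1) give $\log|\psi(\zeta)|\le20+7|\zeta|$. Since $|\Delta|\le U+1+2Q$, we have $|\zeta|\le34+2Q$, and the claim follows.

Now let $U\ge16$. We use

$$Q\ge\frac{|\Delta|^2}{2U}\ \text{ if }|\Delta|\le U/2,\qquad Q\ge\frac{|\Delta|}4\ \text{ if }|\Delta|>U/2.\tag{A-2}$$

We first show that $\log|\psi_1(\zeta)|\le20Q$. Write $r=|X|$.

- If $|\Delta|\le1/12$, then $r\le e^{-\pi(U-5)/2}$. In particular, $r\le1/16$ and $\pi^2r(U+2)\le1$. As $|\operatorname{Im}\zeta|$ is within $|\Delta|$ of $1/2$,
$$\operatorname{Re}X^2\le\pi r^2|\Delta|,\qquad\operatorname{Re}X^3\le r^3\cos(5\pi/8)\le-0.38r^3.$$
Since $|X^2+X^3|^2\le4r^4\le r^3/4$,
$$|\psi_1|^2\le1+2\pi r^2|\Delta|-r^3/2\le1+2\pi^2r|\Delta|^2.$$
Thus $\log|\psi_1|\le\pi^2r|\Delta|^2\le Q$.

- If $1/12<|\Delta|\le U/2$, then
$$\log|\psi_1|\le2r^2\le2e^{-\pi(U/2-4)}\le\frac1{144(U+2)}\le Q.$$

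- If $|\Delta|>U/2$, then $\log|\psi_1|\le\log3+\frac{3\pi}2|\Delta|\le5|\Delta|\le20Q$.

We turn to $\psi_2$. If $1/2<|\Delta|\le U/2$, then

$$|\zeta|-\operatorname{Re}\zeta\le\frac{(\operatorname{Im}\zeta)^2}{2\operatorname{Re}\zeta}\le\frac{4|\Delta|^2}U\le8Q.$$

If $|\Delta|>U/2$, then $|\zeta|-\operatorname{Re}\zeta\le2|\Delta|+1/2\le12Q$. Use (A-1) in these two cases, and the first assertion of Lemma A.1 when $|\Delta|\le1/2$. In every case,

$$\log|\psi_2|\le\theta+12Q.$$

Finally, we always have $|\zeta|-\operatorname{Re}\zeta\le1+12Q$, and (A-2) gives $\operatorname{Re}\zeta\ge U/2-4Q$. The second bound in (A-1) yields

$$\log|\psi_2|\le L\log2+\tfrac12+8Q-U/4\le L-U/4+12Q.$$

Adding the estimates for $\psi_1$ and $\psi_2$ proves the lemma. □

### Proof of (b) and (c)

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. For $\tau>0$, applying the Fourier multiplier $e^{-\pi\tau|\xi|^2}$ to $f$ gives

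$$\mathbb Ef\big(x+\sqrt{\tau/2\pi}\,Z\big).$$

Extend $f$ to $\mathbb C^d$ by reading $|x|^2$ as $\sum x_j^2$. For $\tau$ in a bounded subset of $\operatorname{Re}\tau\ge0$, the integrand is bounded by $Ce^{C|Z|}$. The identity therefore extends to this half-plane by analytic continuation and dominated convergence.

Taking $\tau=\pm i/2$, and rotating $x$ to the first axis, we obtain

$$T_{\pm1/2}f(x)=\mathbb E\,\psi\big(U\pm i/2+\Delta\big)^k,\tag{A-3}$$

where $U=U(x)$ and

$$|\Delta|\le\sqrt{2U/d}\,|Z_1|+|\chi|/2,\qquad\chi=|Z|^2/d-1.$$

The function $q(t)=t^2/(U+1+t)$ is increasing on $t\ge0$ and satisfies $q(t+t')\le2q(t)+2q(t')$. Hence

$$dQ\le4Z_1^2+J,\qquad J=d\min(\chi^2,|\chi|).$$

The standard chi-square bound [16, Chapter 2] is

$$\mathbb P(|\chi|\ge t)\le2e^{-d\min(t^2,t)/8}.$$

It gives $\mathbb P(J\ge t)\le2e^{-t/8}$, and so $\mathbb Ee^{J/16}\le3$. Since $\mathbb Ee^{Z_1^2/4}=\sqrt2$, the Cauchy–Schwarz inequality gives

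$$\mathbb Ee^{32kQ}=\mathbb Ee^{dQ/32}\le(3\sqrt2)^{1/2}<3.$$

By (A-3) and Lemma A.2, for $U\ge16$,

$$|T_{\pm1/2}f(x)|\le3\exp\big(k\min(\theta,\ L-U/4)\big).$$

This proves (b), since $k\theta\le d\omega$, and $L-U/4\le-U/8$ when $U\ge8L$.

For $U<16$ the bound is $3e^{258k}$. That ball has volume at most $(16e)^{d/2}$ by (3.2), which proves (c) with an absolute $C_0$.

### Proof of (a)

Under the density $\gamma_m$, the variable $U$ has the law of $m|Z|^2/d$. For large $d$ it is at most $m+1$ with probability at least $1/2$. On that event,

$$\psi_1(U)\ge1+e^{3\pi}\omega,\qquad\psi_2(U)\ge1-\theta.$$

As $e^{3\pi}\omega\le1$, it follows that

$$\log\psi(U)\ge(e^{3\pi}/2-2)\,\omega\ge6144\,\omega.$$

Since $f$ is positive everywhere,

$$\langle f,\gamma_m\rangle\ge\tfrac12e^{6144k\omega}=\tfrac12e^{6d\omega}.\qquad\square$$
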